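# A Short Proof of Global and Linear Convergence for a Matrix-Free Method for Constrained Equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the convergence theorems of Sun and Liu for their PRP projection method for solvable, continuous, monotone equations with convex constraints. Both theorems follow from one local lower bound on the distance from an iterate to its separating hyperplane. For the original parameter range $0<\sigma<r\le1$, every infinite sequence of iterates converges to a solution, and it does so R-linearly under a local error bound and local Lipschitz continuity. If also $\sigma<r^2$, the line search always terminates and, under the same local conditions, the distance to the solution set converges Q-linearly. These last two assertions were originally stated for all $\sigma<r$. Two planar examples show that they are false in that generality.

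## 1. Introduction

Let $C\subseteq\mathbb R^n$ be closed and convex, and let $F:\mathbb R^n\to\mathbb R^n$ be continuous and monotone. We study the constrained equations
$$F(x)=0,\qquad x\in C. \tag{1}$$

Solodov and Svaiter [1] solved monotone equations by using a line search to find a hyperplane that separates the iterate from the solutions, and then projecting onto it. Wang et al. [2] added convex constraints, and Cheng [3] used PRP (Polak–Ribière–Polyak) directions. Sun and Liu [4] combined a relaxed projection with the three-term PRP direction of [5]. Their main results are global convergence [4, Theorem 7] and a linear rate [4, Theorem 10]. General frameworks for such methods were later developed in [6, 7].

The usual analysis, found in [4] and more recently in [8] (see also [9]), consists of two separate arguments. For convergence, one bounds the directions, the trial points $y_k$, and the values $F(y_k)$. One then shows that failure of convergence would drive the steplengths to zero, extracts limits of iterates and directions, and passes to the limit in a rejected line search test. For the rate, one analyzes the line search again to bound the steplengths from below, and estimates $F(y_k)$ again through a nearest solution.

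We replace both arguments by Lemma 4. Roughly, it says that if $F$ varies little on a small ball about the iterate, then the distance to the hyperplane is at least a fixed fraction of the radius. A constant radius gives convergence, and a radius proportional to the residual gives the rate. No limit of directions, bound on the trial points, or upper bound on the initial steplengths is needed.

The ingredients have precedents. Johnstone and Eckstein [10] control backtracking through uniform continuity on a set containing all trial points. Yoon et al. [11] base a unified analysis of a Polyak-type extragradient method on a local condition on the variation of $F$. The step that shortens our proof is to apply monotonicity at an auxiliary point in the direction of $F(y_k)$. This device comes from the theory of quasi-bounded monotone operators [12]; see also [13, Section 3]. Excluding an accumulation point by showing uniform progress near it is also classical [14].

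One correction to [4] is necessary. Its inequalities (13), (23), and (29) use $\|F(x_k)\|^2\ge r\|d_k\|^2$, whereas the algorithm guarantees this only with $r^2$ in place of $r$. We nevertheless prove global and R-linear convergence of the generated sequences for the whole stated range $\sigma<r$. We prove termination of the line search and the Q-linear rate for $\sigma<r^2$, and show that both can fail under $\sigma<r$ alone.

Section 2 states the method and proves global convergence. Section 3 treats the rate, Section 4 gives the counterexamples, and Section 5 concludes.

## 2. Algorithm and Convergence Analysis

We assume throughout that the solution set $C^*$ of (1) is nonempty. Monotonicity means that
$$\langle F(x)-F(y),x-y\rangle\ge0\qquad\text{for all }x,y\in\mathbb R^n. \tag{2}$$
We write $P_C$ for the projection onto $C$, which is nonexpansive, $N(x,R)$ for the closed ball of radius $R$ about $x$, and $g_k=F(x_k)$.

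**Algorithm 1** (Sun and Liu [4]).

*Step 0.* Choose $x_0\in C$, $\rho\in(0,1)$, $0<\sigma<r\le1$, $\gamma\in(0,2)$, and $0<\beta_{\min}<\beta_{\max}$. Put $\beta_0=1$ and $k=0$.

*Step 1.* Stop if $g_k=0$.

*Step 2.* Put $d_0=-g_0$. For $k\ge1$, put $v_k=g_k-g_{k-1}$ and
$$d_k=-g_k+\frac{\langle g_k,v_k\rangle d_{k-1}-\langle g_k,d_{k-1}\rangle v_k}{\|g_{k-1}\|^2}. \tag{3}$$
If $\|d_k\|>\|g_k\|/r$, restart with $d_k=-g_k$.

*Step 3.* Let $\alpha_k$ be the first of $\beta_k,\beta_k\rho,\beta_k\rho^2,\dots$ for which $y_k=x_k+\alpha_kd_k$ satisfies
$$-\langle F(y_k),d_k\rangle\ge\sigma\|d_k\|^2. \tag{4}$$

*Step 4.* Put
$$e_k=\frac{F(y_k)}{\|F(y_k)\|},\qquad h_k=\langle e_k,x_k-y_k\rangle,\qquad x_{k+1}=P_C[x_k-\gamma h_ke_k]. \tag{5}$$
Choose any $\beta_{k+1}\in[\beta_{\min},\beta_{\max}]$, increase $k$ by one, and return to Step 1.

By (4), $F(y_k)\ne0$ and $h_k>0$. The number $h_k$ is the distance from $x_k$ to the hyperplane through $y_k$ with normal $F(y_k)$.

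**Remark 2.** The fraction in (3) is orthogonal to $g_k$. Hence, with or without a restart, $\langle g_k,d_k\rangle=-\|g_k\|^2$ and $\|g_k\|\le\|d_k\|\le\|g_k\|/r$. The test (4) can therefore be written as
$$\langle F(y_k)-g_k,d_k\rangle\le\mu_k\|d_k\|^2,\qquad\text{where }\ \mu_k=\frac{\|g_k\|^2}{\|d_k\|^2}-\sigma<1. \tag{6}$$
For $k\ge1$, Step 2 also gives $\|d_k\|\le(1+\tau)\|g_k\|$ with $\tau=2\|v_k\|/(r\|g_{k-1}\|)$. This is the familiar tendency of PRP directions to return to $-g_k$ after a short step (cf. [15]). Since $(1+\tau)^{-2}\ge1-2\tau$, we have the two bounds
$$\mu_k\ge r^2-\sigma\quad(k\ge0),\qquad\quad \mu_k\ge1-\sigma-\frac{4\|g_k-g_{k-1}\|}{r\|g_{k-1}\|}\quad(k\ge1). \tag{7}$$
By (6) and continuity, Step 3 terminates whenever $\mu_k>0$. In particular, it always terminates if $\sigma<r^2$.

If the algorithm stops in Step 1, it has found a solution. In the rest of this section and in Section 3, $\{x_k\}$ is an infinite sequence generated by Algorithm 1, with any parameters allowed in Step 0. We begin with the standard projection inequality (cf. [1]).

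**Lemma 3.** *For every $z\in C^*$,*
$$\|x_{k+1}-z\|^2\le\|x_k-z\|^2-\gamma(2-\gamma)h_k^2. \tag{8}$$
*Moreover, $\{x_k\}$ is bounded and $\|x_{k+1}-x_k\|\le\gamma h_k\to0$.*

*Proof.* By (2), $\langle e_k,y_k-z\rangle\ge0$, so $\langle e_k,x_k-z\rangle\ge h_k$. Expanding the right side of $\|x_{k+1}-z\|^2\le\|x_k-z-\gamma h_ke_k\|^2$ gives (8). Thus $\{x_k\}$ is bounded and $\sum h_k^2<\infty$. The bound on $\|x_{k+1}-x_k\|$ follows from (5) and $x_k=P_C[x_k]$. ∎

The next lemma is the main estimate.

**Lemma 4.** *Let $k\ge1$ and $0<R\le\beta_{\min}\|g_k\|$. If*
$$\|F(u)-g_k\|\le\mu_k\|g_k\|\qquad\text{for all }u\in N(x_k,R), \tag{9}$$
*then $h_k\ge\sigma\rho R/4$.*

*Proof.* The first trial point is at distance at least $R$ from $x_k$, and every trial point in $N(x_k,R)$ passes the test (6). Hence $s:=\|y_k-x_k\|\ge\rho R$.

Take $u=x_k+\rho Re_k$. Then $\langle e_k,u-y_k\rangle\ge\rho R$ and $\|u-y_k\|\le2s$, while (9) gives $\|F(u)\|\le2\|g_k\|\le2\|d_k\|$. Using (2) in the second inequality and (4) in the last, we obtain
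$$\rho R\,\|F(y_k)\|\le\langle F(y_k),u-y_k\rangle\le\langle F(u),u-y_k\rangle\le4s\|d_k\|\le\frac4\sigma\,h_k\|F(y_k)\|.$$
Divide by $\|F(y_k)\|$. ∎

**Theorem 5.** *Let $F$ be continuous and monotone, and let $C^*\neq\emptyset$. Every infinite sequence generated by Algorithm 1 converges to a point of $C^*$.*

*Proof.* By Lemma 3, $x_k\to\bar x\in C$ along some infinite index set $K$, and also $x_{k-1}\to\bar x$ along $K$.

Suppose that $F(\bar x)\ne0$. Then (7) gives $\mu_k\ge\mu:=(1-\sigma)/2$ for large $k\in K$. Choose $0<R<\beta_{\min}\|F(\bar x)\|$ such that $\|F(u)-F(\bar x)\|\le\mu\|F(\bar x)\|/2$ on $N(\bar x,2R)$. Lemma 4 applies with this fixed $R$ for all large $k\in K$, contradicting $h_k\to0$.

Thus $\bar x\in C^*$. By (8), $\|x_k-\bar x\|$ is nonincreasing, so it tends to zero. ∎

## 3. Convergence Rate

Let $x^*$ be the limit of $\{x_k\}$, and put $D_k=\operatorname{dist}(x_k,C^*)$. We use the same local conditions as [4, Assumption 8].

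**Assumption 6.** There are $\delta,c,L>0$ such that, for all $x,y\in N(x^*,\delta)$,
$$c\operatorname{dist}(x,C^*)\le\|F(x)\|,\qquad\|F(x)-F(y)\|\le L\|x-y\|. \tag{10}$$

**Theorem 7.** *Under the hypotheses of Theorem 5 and Assumption 6, $\{x_k\}$ converges to $x^*$ R-linearly. If also $\sigma<r^2$, then $\{D_k\}$ converges to zero Q-linearly.*

*Proof.* Throughout, $k$ is large. Put $b=\min\{\beta_{\min},1/L\}$. Since $x_k\to x^*$ and $g_k\to0$, the Lipschitz bound lets us apply Lemma 4 with $R=b\mu_k\|g_k\|$ whenever $\mu_k>0$. Hence
$$h_k\ge\tfrac14\sigma\rho b\,\mu_k\|g_k\|, \tag{11}$$
which is trivial if $\mu_k\le0$. Taking the infimum over $z$ in (8) and using $\|g_k\|\ge cD_k$ gives
$$D_{k+1}^2\le\Bigl(1-\gamma(2-\gamma)c^2\frac{h_k^2}{\|g_k\|^2}\Bigr)D_k^2. \tag{12}$$
If $\sigma<r^2$, then $\mu_k\ge r^2-\sigma>0$, and (11) and (12) give the Q-linear rate.

In general, (7), (10), and Lemma 3 give
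$$\mu_{k+1}+\frac{4L\gamma}{r}\,\frac{h_k}{\|g_k\|}\ge1-\sigma.$$
By (11), the larger of $h_k/\|g_k\|$ and $h_{k+1}/\|g_{k+1}\|$ is therefore bounded below by a positive constant. So (12) yields $D_{k+2}\le qD_k$ for a fixed $q<1$.

Finally, (8) implies $\|x^*-z\|\le\|x_k-z\|$ for every $z\in C^*$. Thus $\|x_k-x^*\|\le2D_k$, and the convergence is R-linear. ∎

**Remark 8.** The inequality $\|g_k\|^2\ge r\|d_k\|^2$ used in [4] becomes true if the restart threshold is changed to $\|g_k\|/\sqrt r$. That method is Algorithm 1 with $\sqrt r$ in place of $r$. For it, the results above give all the assertions of [4, Lemma 5 and Theorems 7 and 10] for every $\sigma<r$.

## 4. Counterexamples

The proofs are now complete. This section only shows that $\sigma<r^2$ cannot be replaced by $\sigma<r$ in Remark 2 or in the last assertion of Theorem 7.

Identify $C=\mathbb R^2$ with $\mathbb C$. For $\varepsilon>0$, take
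$$F(x)=\varepsilon\nu x,\qquad\nu=1+10i,\qquad\sigma=0.9,\qquad r=0.92,\qquad\gamma=1,\qquad x_0=1,$$
and any $\rho\in(0,1)$. The mapping is linear and strongly monotone, $C^*=\{0\}$, and Assumption 6 holds.

By Remark 2, $d_k=-(1+it_k)g_k$ with $t_k$ real and $t_0=0$. A direction with $|t_k|\le0.4$ causes no restart, because $1.16<r^{-2}$. With $w_k=\varepsilon\alpha_k$, the test (6) becomes
$$w_k\le\mu_k=\frac1{1+t_k^2}-\frac9{10}. \tag{13}$$
The right side has the sign of $1/3-|t_k|$.

Consider a step with $(t,w)=(t_k,w_k)\in[-1/3,1/3]\times[0,1/20]$. Substitution in Steps 3 and 4 gives $y_k=(1-p)x_k$ and $x_{k+1}=(1-\zeta)x_k$, where
$$p=w\nu(1+it),\qquad\zeta=\frac{w\nu\,(1-w(1+t^2))}{1-\bar p}.$$
Here $|p|\le11w<1$. Since $|x_{k+1}-x_k|=h_k\le|x_k-y_k|$, we have
$$|x_{k+1}|\ge(1-11w_k)|x_k|>0. \tag{14}$$
Apply the planar identity $\langle a,v\rangle d-\langle a,d\rangle v=i\operatorname{Im}(\bar vd)\,a$ in (3). Unless a restart occurs, it gives
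$$t_{k+1}=T(t,w):=\operatorname{Im}\bigl(\zeta(1-it)\bigr).$$
The function $T$ is continuous on the rectangle above, and
$$T(t,0)=0,\qquad T(0,w)=\frac{10w(1-w)(1-2w)}{(1-w)^2+100w^2},\qquad T\Bigl(0,\frac1{20}\Bigr)=\frac{171}{461}\in\Bigl(\frac13,\frac25\Bigr). \tag{15}$$

**Example 9** (the line search may not terminate). Let $\varepsilon=1/20$. The first trial step $\alpha_0=1$ passes (13), and $t_1=171/461$ causes no restart. Then $\mu_1<0$, so no positive steplength is accepted at $k=1$.

**Example 10** (an infinite sequence need not converge Q-linearly). By (15), choose $\eta\in(0,1/3)$ such that
$$\frac1{1+t^2}-\frac9{10}\ge\frac1{20}\quad\text{and}\quad T\Bigl(t,\frac1{20}\Bigr)>\frac13\qquad\text{for }|t|\le\eta.$$
Then choose $\varepsilon\in(0,1/20)$ such that $|T(t,w)|\le\eta$ whenever $|t|\le1/3$ and $0\le w\le\varepsilon$. Put $\beta_{\min}=1$ and $\beta_{\max}=1/(20\varepsilon)$. We select the $\beta_k$ inductively.

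If $k$ is even and $|t_k|<1/3$, take $\beta_k=1$. The line search terminates with $w_k\le\varepsilon$, so $|t_{k+1}|\le\eta$.

If $k$ is odd and $|t_k|\le\eta$, every admissible $\beta_k$ is accepted at once. Thus $w_k$ can be any number in $[\varepsilon,1/20]$, and by the intermediate value theorem $t_{k+1}$ can be any number in $[\eta,1/3)$. Choose it so close to $1/3$ that $0<\mu_{k+1}\le1/k$.

By (14), the resulting sequence is infinite. For odd $k$, (13) and (14) give $D_{k+2}/D_{k+1}\ge1-11/k$. Hence $\{D_k\}$ does not converge Q-linearly.

## 5. Conclusions

One estimate, Lemma 4, gives the convergence of every infinite sequence generated by the Sun–Liu method and, under Assumption 6, its R-linear rate. The proofs never use $\beta_{\max}$, so that safeguard can be dropped. Termination of the line search and, under Assumption 6, the Q-linear rate hold when $\sigma<r^2$. Both can fail if only $\sigma<r$ is required.
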